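# The Size of Disjunctive Copositivity Proofs for Cliques in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive $P+N$ proof, as defined by Ahmadi, Dash, Hua, and Stellato, covers the nonnegative orthant by simplicial cones and gives a "positive semidefinite plus nonnegative" identity on each cone. We determine how many cones are needed to certify the clique number of the random graph $G(n,1/2)$ through the Motzkin–Straus program. All statements hold with high probability, and the cones may depend on the graph in any way. If the cones lie inside the orthant, as they do in simplicial branch-and-bound, the optimal number is $\exp\big((1+o(1))\,n/(2\log_2 n)\big)$. More generally, the optimal number for an upper bound $k$ on the clique number $\omega$ is $\exp((1+o(1))\,n/k)$ when $\omega+\frac12\le k\le\sqrt n/\log^2 n$. If the cones may leave the orthant, the optimal number for the clique number drops to $\exp(n^{1/2+o(1)})$. Both lower bounds are specific to simplicial cones, since quasi-polynomially many cones with $2n$ facets suffice.

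## 1 Introduction

A symmetric matrix $M$ is *copositive* if $x^TMx\ge0$ for every $x\ge 0$. Let $G$ be a graph on $n$ vertices with clique number $\omega=\omega(G)$, and let $Q$ be the identity matrix plus the adjacency matrix of the complement of $G$. By the theorem of Motzkin and Straus [17],
$$\min_{x\in\Delta}x^TQx=1/\omega,\tag{1}$$
where $\Delta$ is the unit simplex. Writing $J$ for the all-ones matrix, we have $\omega\le k$ exactly when
$$Q_k:=Q-J/k$$
is copositive.

The basic semidefinite test for copositivity asks for a decomposition $P+N$ with $P\succeq0$ and $N\ge0$ entrywise. Ahmadi, Dash, Hua, and Stellato [1] strengthen this test without raising its degree. They cover the orthant by simplicial cones and apply the test on each one. They prove that this certifies every strictly copositive matrix. Their branch-and-bound algorithm finds the clique numbers of four samples of $G(75,1/2)$ with between 4 and 48 cones, and they propose instance-specific disjunctions as a way to reduce the number of regions further. This leads to the question studied here: *how short can a disjunctive $P+N$ proof of the clique number of a random graph be, when the cones are chosen optimally for that graph?*

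The table gives the answer for $G(n,1/2)$. The first two rows are our results, and the last two are included for comparison.

| Proof of a bound $k<\omega+1$ | Logarithm of the smallest size |
|---|---|
| Simplicial cones inside the orthant | $(1+o(1))\,n/(2\log_2 n)$ |
| Arbitrary simplicial cones | $\sqrt n$, up to polylogarithmic factors |
| Cones with $2n$ facets (Remark 2) | $O(\log^6 n)$ |
| One identity of degree $O(\omega^2)$ [10] | $O(\log^3 n)$ |

On these instances, therefore, every disjunctive $P+N$ proof is superpolynomially longer than a single identity of higher degree. The table also identifies where improvement is possible. The definition in [1] allows cones to leave the orthant, although the constructions there do not use this freedom. Using it lowers the exponent from about $n$ to about $\sqrt n$, and no choice of simplicial cones does better.

Copositivity tests based on simplicial partitions were developed by Bundfuss and Dür [7] and combined with semidefinite conditions in [19, 21]. With a single region, the $P+N$ test gives Schrijver's variant of the Lovász bound, which has order $\sqrt n$ on random graphs; see Juhász [15]. Lower bounds on random graphs are known for combinatorial branching [9] and for the level of semidefinite hierarchies [12, 4]. Lower bounds for general branch-and-bound trees are known in integer programming [11, 13]. These results do not cover arbitrary simplicial cones with a semidefinite test on each, and we know of no earlier lower bound on random graphs for this proof system.

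### 1.1 Organization and Main Contributions

Section 2 defines the proof system and collects standard facts about random graphs.

Section 3 treats cones inside the orthant. Theorem 2 gives the tradeoff between the number of cones and the certified bound, with the sharp constant in the exponent. Its lower bound applies to the algorithm of [1] under every branching rule.

Section 4 states our main result, Theorem 4, which concerns arbitrary simplicial cones, and proves its upper bound. Section 5 proves the lower bound. The proof extracts a matrix factorization from one large cone and uses the fact that its factors are square. Section 6 lists open questions.

## 2 Disjunctive Proofs of Clique Bounds

The following definition specializes [1, Section 5.2] to the matrix $Q_k$.

**Definition 1.** A *simplicial disjunction* is a finite family of invertible $n\times n$ matrices $V$ whose cones $\operatorname{cone}\{V\}=\{Vy\mid y\ge0\}$ cover the nonnegative orthant. It is *inner* if every $V$ is entrywise nonnegative. It *certifies the bound $k$* for $G$ if each of its members satisfies
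$$V^TQ_kV=P+N\quad\text{for some }P\succeq0,\ N\ge0.\tag{2}$$
We write $r(G,k)$ for the least size of a simplicial disjunction that certifies $k$, and $r_+(G,k)$ for the least size of an inner one.

Both quantities are nonincreasing in $k$, because $V^TJV\succeq0$. A disjunction determines the clique number when it certifies some $k<\omega+1$. Our lower bounds at $k=\omega+1$ and upper bounds at $k=\omega+\frac12$ will thus give the first two rows of the table.

From now on $G\sim G(n,1/2)$, and "whp" means with probability tending to one as $n\to\infty$. Logarithms are natural unless a base is shown. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. For a set $S$ of indices, $\mathbf 1_S$ is its indicator vector and $x(S)=\sum_{i\in S}x_i$.

Let $W$ have entries $+1$ on edges, $-1$ on nonedges, and $0$ on the diagonal. Then
$$Q=\tfrac12(J+I-W),$$
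and $J-Q$ is the adjacency matrix of $G$.

**Lemma 1.** Fix $\epsilon\in(0,1/10)$ and let $K=4/\epsilon^2$. The following hold whp.

(a) $\omega=(2+o(1))\log_2n$. In particular, $\omega\ge\log n$.

(b) $\|W\|\le3\sqrt n$, and the form $x^TQx$ restricted to $\mathbf 1^\perp$ has at most $0.55n$ nonpositive eigenvalues.

(c) Every entry of $Q(J-Q)$ is at most $(\frac14+o(1))n$.

(d) For every vertex set $S$ with $|S|\ge K\log n$, the set
$$T(S):=\{i\mid (Q\mathbf 1_S)_i<(\tfrac12-\epsilon)|S|\}$$
has at most $K\log(en/|S|)$ elements.

*Proof.* Part (a) is classical [6]. Part (b) follows from the norm bound and the semicircle law for Wigner matrices [3], together with eigenvalue interlacing. Part (c) is the Chernoff bound for codegrees.

For (d), let $\sigma=|S|$ and $\tau=\lceil K\log(en/\sigma)\rceil$. For fixed $S$ and $T$ of sizes $\sigma$ and $\tau$, Hoeffding's inequality gives
$$\Pr\big[\mathbf 1_T^TQ\mathbf 1_S<(\tfrac12-\epsilon)\sigma\tau\big]\le e^{-\epsilon^2\sigma\tau}=e^{-4\sigma\tau/K}.$$
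There are at most $(en/\sigma)^\sigma n^\tau\le e^{2\sigma\tau/K}$ such pairs. The failure probability for each $\sigma$ is therefore at most $n^{-2K}$, and we sum over $\sigma$. ∎

## 3 A Sharp Tradeoff for Inner Disjunctions

**Theorem 2.** For every fixed $\epsilon>0$, the following hold whp.

(i) $\log r_+(G,k)\ge(1-\epsilon)\,n/k-4\sqrt n$ for all $k\ge\omega$.

(ii) $\log r_+(G,k)\le(1+\epsilon)\,n/k$ for all $k$ with $\omega+\frac12\le k\le\sqrt n/\log^2n$.

It suffices to prove both parts for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$. We assume the conclusions of Lemma 1. Since $k\ge\log n$, all $o(1)$ terms below are uniform in $k$.

### 3.1 The Lower Bound

The idea is that most vertices of a large simplex inside $\Delta$ are close to vertices of $\Delta$. The usual dual solution for the one-region test then remains almost as good on that simplex.

*Proof of Theorem 2(i).* Take an inner disjunction of size $r$ that certifies $k$. We may assume $\log r\le n/k$. Scale all columns to have sum one, which preserves (2). The convex hull of the columns of $V$ occupies a fraction $|\det V|$ of the volume of $\Delta$. Hence some member has $|\det V|\ge1/r$.

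Call a column of this matrix *peaked at $i$* if its $i$-th entry is at least $1-\epsilon$. Let $S$ be the set of indices at which some column is peaked. For each $i\in S$, select one such column and write it as
$$v_i=(1-t_i)e_i+t_iu_i,\qquad 0\le t_i\le\epsilon,\quad u_i\in\Delta,\quad (u_i)_i=0.$$
Then $\|v_i\|_2^2\le1-2t_i(1-t_i)$, so $\|v_i\|_2\le e^{-(1-\epsilon)t_i}$.

A column that is not peaked has Euclidean norm at most $\sqrt{1-\epsilon}\le e^{-\epsilon/2}$. From each unselected column peaked at $i$, subtract $v_i$. This preserves the determinant and leaves a column of norm at most $4\epsilon\le e^{-\epsilon/2}$. With $\tau=\sum_{i\in S}t_i$, Hadamard's inequality gives
$$(1-\epsilon)\tau+\tfrac\epsilon2(n-|S|)\le\log r.\tag{3}$$
In particular, $\tau=o(n)$ and $|S|=(1-o(1))n$.

Let $X=J-Q+2\sqrt n\,I$. This matrix is nonnegative, and $X\succeq J/2$ by Lemma 1(b). Pairing its principal submatrix on $S$ with the corresponding submatrix of (2) yields
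$$\frac{|S|^2}{2k}\le\frac1k\sum_{i,j\in S}X_{ij}\le\sum_{i,j\in S}X_{ij}\,v_i^TQv_j.$$
Since $0\le Q\le J$ entrywise,
$$v_i^TQv_j\le Q_{ij}+t_i(Qu_i)_j+t_j(Qu_j)_i+t_it_j.$$
The first term contributes at most $2n^{3/2}$ to the sum. The two middle terms contribute at most $2\tau\max_{l,i}(QX)_{li}\le(\frac12+o(1))n\tau$, by Lemma 1(c). The last contributes at most $\tau^2+2\sqrt n\,\tau=o(n)\tau$. It follows that $\tau\ge(1-o(1))n/k-4\sqrt n$, and (3) finishes the proof. ∎

**Remark 1.** The leaves of any branch-and-bound tree that subdivides $\Delta$ into simplices form an inner disjunction. With the $P+N$ test at the leaves, a tree of size $\exp(O(\sqrt n))$ therefore certifies only bounds $k=\Omega(\sqrt n)$. This is the order already obtained at the root.

### 3.2 A Matching Construction

All cones in the construction have the following form.

**Lemma 3.** Let $u\ge0$ and $\lambda_1,\dots,\lambda_n>0$. The matrix $V(u,\lambda)$ with columns $v_i=u+\lambda_ie_i$ is nonnegative and invertible. Its cone contains every $x\ge u$ with $\sum_i(x_i-u_i)/\lambda_i\le1$.

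*Proof.* The determinant is $(1+\sum_iu_i/\lambda_i)\prod_i\lambda_i>0$. Put
$$\alpha=\frac{\sum_ix_i/\lambda_i}{1+\sum_iu_i/\lambda_i}\in[0,1].$$
The numbers $y_i=(x_i-\alpha u_i)/\lambda_i$ are nonnegative and sum to $\alpha$. Hence $\sum_iy_iv_i=x$. ∎

*Proof of Theorem 2(ii).* We assign to each $x\in\Delta$ a cone that contains it and satisfies (2), and we count the cones used. Constants may depend on $\epsilon$ in this proof, except in the notation $O(\epsilon)$.

Let $\theta=k\log^2k/n$. Obtain $h$ from $x$ by rounding each coordinate down to a multiple of $\theta$. The number of possible vectors $h$ is at most $\binom{n+\lfloor1/\theta\rfloor}{n}=\exp(o(n/k))$.

*Case 1: $\|h\|_1\ge\epsilon$.* Whenever $\|u\|_1\le1$ and all $\lambda_i\le2$, the columns of $V(u,\lambda)$ satisfy
$$v_i^TQ_kv_j\ge u^TQu-\frac{\|u\|_1^2}{k}+\lambda_i\Big((Qu)_i-\frac2k\Big)+\lambda_j\Big((Qu)_j-\frac2k\Big).\tag{4}$$
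We choose $u$ and $\lambda$ so that the right-hand side is nonnegative. Then (2) holds with $P=0$. Let $S=\{i\mid(Qh)_i<2/k\}$.

Suppose first that $|S|>n/k^2$. By Lemma 1(d), the set $T=T(S)$ has $O(\log k)$ elements. Also
$$\tfrac2k|S|>\mathbf 1_S^TQh\ge(\tfrac12-\epsilon)|S|\,h(T^c),$$
so $h(T)\ge\epsilon/2$ for large $n$. Hence $h^TQh\ge\|h\|_2^2\ge\epsilon^2/(4|T|)\ge9/k$. Take $u=h$ and all $\lambda_i=2$. Then (4) is nonnegative, and the cone contains $x$ by Lemma 3.

Suppose next that $|S|\le n/k^2$, and let $\beta=\epsilon^2/(8k)$. For $i\notin S$, take $\lambda_i=2$ and $u_i=h_i$. For $i\in S$, take $\lambda_i=\beta$, and obtain $u_i-h_i$ by rounding $x_i-h_i$ down to a multiple of $\beta k^2/(2n)$. The indices in $S$ and those outside it each contribute at most $\frac12$ to $\sum_i(x_i-u_i)/\lambda_i$, so the cone contains $x$. By (1) and $k\ge\omega+\frac12$,
$$u^TQu-\frac{\|u\|_1^2}k\ge\epsilon^2\Big(\frac1\omega-\frac1k\Big)\ge\frac{\epsilon^2}{2k^2}=\frac{4\beta}k.$$
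Each of the last two terms of (4) is at least $-2\beta/k$, so (4) is nonnegative. Given $h$, there are at most $(1+16\epsilon^{-2}\log^2k)^{n/k^2}$ choices of $u$. Case 1 therefore uses $\exp(o(n/k))$ cones in total.

*Case 2: $\|h\|_1<\epsilon$.* Put $\rho=1/(1-3\epsilon)$ and $t=\rho/k$. For a set $S$ with $|S|\ge t/\theta$, let $V_S=V(u,\mathbf 1)$ with $u=t\mathbf 1_S/|S|$.

We first show that every $V_S$ satisfies (2). We have $t/\theta\ge n/(k^2\log^2k)\ge\log^2n$. By Lemma 1(d), $T(S)$ lies in a nonempty set $T$ of size $O(\log k)$. Moreover,
$$v_i^TQ_kv_j\ge Q_{ij}+(Qu)_i+(Qu)_j-(1+t)^2/k.$$
Write $a=y(T)$ and $b=y(T^c)$. The matrix $V_S^TQ_kV_S$ entrywise dominates the matrix of the quadratic form
$$\Big(\sum_{i\in T}y_i^2-\frac{a^2}{|T|}\Big)+\Big(\frac{a^2}{|T|}+(1-2\epsilon)t\,b(a+b)-\frac{(1+t)^2}{k}(a+b)^2\Big).$$
The first bracket is positive semidefinite. When $a+b=1$, the second is at least
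$$(1-2\epsilon)t-t^2|T|/4-(1+t)^2/k,$$
which is positive for large $n$. By homogeneity it is a positive semidefinite form in $(a,b)$. This proves (2).

It remains to select few sets $S$. Let $F(c)$ be the fraction of coordinates with $x_i\ge c/n$. Then
$$\int_0^{n\theta}F(c)\,dc=\sum_i\min(x_i,\theta)\ge1-\|h\|_1>1-\epsilon.$$
Consequently, some $c\in[\epsilon,n\theta]$ satisfies $F(c)\ge e^{-\rho c}+2t/c$. Otherwise the integral would be at most $\epsilon+1/\rho+2t\log(n\theta/\epsilon)=1-2\epsilon+o(1)$.

Let $R=\{i\mid x_i\ge c/n\}$ and $\sigma=\lceil tn/c\rceil$, so that $t/\theta\le\sigma\le(1+\epsilon)tn/c$. By Lemma 3, $x\in\operatorname{cone}\{V_S\}$ for every $\sigma$-element set $S\subseteq R$. A uniformly random $\sigma$-element set lies in $R$ with probability at least
$$(F(c)-\sigma/n)^\sigma\ge e^{-\rho c\sigma}\ge\pi:=e^{-(1+\epsilon)\rho^2n/k}.$$
For each integer $\sigma\in[t/\theta,n]$, draw $\lceil n/\pi\rceil$ independent sets of size $\sigma$. For a given pair $(\sigma,R)$ arising above, the probability that none lies in $R$ is at most $e^{-n}$. There are at most $n2^n$ pairs, so some outcome works for all of them. Case 2 thus uses at most $n\lceil n/\pi\rceil=\exp((1+O(\epsilon))n/k)$ cones. ∎

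## 4 Simplicial Cones That Leave the Orthant

We now allow every disjunction in Definition 1.

**Theorem 4.** There is an absolute constant $C$ such that the following hold whp.

(i) $\log r(G,k)\ge\sqrt n/k^{70}$ for every integer $k$ with $\omega\le k\le n^{1/140}$.

(ii) $\log r(G,k)\le C\sqrt n\log^5n$ for every $k\ge\omega+\frac12$.

Since $\omega=O(\log n)$, the smallest simplicial disjunction that determines $\omega$ has size $\exp(n^{1/2+o(1)})$. We have not optimized the exponent 70.

We prove (ii) here and (i) in Section 5. The construction approximates points of $\Delta$ by empirical means. This is Maurey's sampling method, which has been applied to games and dense subgraph problems in [16, 5].

*Proof of Theorem 4(ii).* Let $k=\omega+\frac12$ and $\beta=1/\omega-1/k=\Theta(\log^{-2}n)$. By Lemma 1(b), there is a subspace $E\subseteq\mathbf 1^\perp$ of even dimension $2m\in[0.5n,0.6n]$ such that
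$$z^TQz+3\sqrt n\,\|\Pi_Ez\|_2^2\quad\text{is positive definite on }\mathbf 1^\perp,\tag{5}$$
where $\Pi_E$ is the orthogonal projector onto $E$. Indeed, take $E$ to be spanned by eigenvectors of the restricted form, including all those with nonpositive eigenvalues.

Split $E$ into $m$ orthogonal planes. In the $l$-th plane, choose unit vectors $w_{l1},w_{l2},w_{l3}$ with sum zero. A uniformly random rotation of $E$ makes each of these vectors uniform on the unit sphere of $E$. By concentration on the sphere, we may therefore assume $\|w_{la}\|_\infty=O(\sqrt{\log n/n})$ for all $l,a$.

Let $t>0$ satisfy $t^2=\beta/(12n^{3/2})$. Given $c\in\Delta$, write $\sigma=\mathbf 1^Tx$ and $z=x-\sigma c$. Consider the $3m+2\le n$ linear forms
$$\sigma,\qquad \ell_0=\tfrac\beta4\sigma+c^TQz,\qquad \ell_{la}=t\sigma+w_{la}^Tz.$$
We have $\sum_l\sum_{a<b}\ell_{la}\ell_{lb}=3mt^2\sigma^2-\frac34\|\Pi_Ez\|_2^2$. Hence
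$$x^TQ_kx-2\sigma\ell_0-4\sqrt n\sum_l\sum_{a<b}\ell_{la}\ell_{lb}
=\Big(c^TQc-\frac1k-\frac\beta2-\frac{\beta m}n\Big)\sigma^2+z^TQz+3\sqrt n\,\|\Pi_Ez\|_2^2.$$
The right-hand side is positive definite by (1) and (5). Pad the list of forms with copies of $\sigma$ to obtain the rows of an $n\times n$ matrix $U$. We have shown that $Q_k-U^TNU\succ0$ for some $N\ge0$.

All entries of $Ux$ are positive on the compact set
$$\Omega_c=\{x\in\Delta\mid \|Q(x-c)\|_\infty\le\beta/8,\ \ |w_{la}^T(x-c)|\le t/2\text{ for all }l,a\}.$$
Both properties survive a small perturbation of $U$, so we may take $U$ invertible. Then $V=U^{-1}$ satisfies (2), and its cone contains $\Omega_c$.

Finally, given $x\in\Delta$, let $c$ be the mean of $s$ independent random vectors, each equal to $e_i$ with probability $x_i$. By Hoeffding's inequality and a union bound, $x\in\Omega_c$ with positive probability for some
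$$s=O\Big(\frac{\log^2n}{nt^2}+\frac{\log n}{\beta^2}\Big)=O(\sqrt n\log^4n)$$
that does not depend on $x$. The at most $n^s$ possible means $c$ therefore give a simplicial disjunction. ∎

**Remark 2.** Sampling does far better if $2n$ facets are allowed. In the notation above,
$$x^TQ_kx=(x+\sigma c)^T\big(Qz+\tfrac\beta2\sigma\mathbf 1\big)+\big(c^TQc-1/\omega\big)\sigma^2.$$
This is a nonnegative combination of pairwise products of the $2n$ forms defining the cone $\{x\mid x\ge0,\ Qz+\frac\beta2\sigma\mathbf 1\ge0\}$. Means of $O(\log n/\beta^2)$ samples give $\exp(O(\log^6n))$ such cones that cover the orthant. A proof of Theorem 4(i) must therefore distinguish $n$ facets from $2n$.

## 5 A Lower Bound for All Simplicial Disjunctions

Throughout this section, $k$ is an integer with $\log n\le k\le n^{1/140}$, the dimension $n$ is large, and implied constants are absolute. Set
$$\eta=k^{-4},\qquad m=\lceil\eta n\rceil,\qquad s=\sqrt n/k^{34},\qquad p=s/n.$$
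Note that $s\ge k^{36}$. We write $\operatorname{avg}(M)=\mathbf 1^TM\mathbf 1/n^2$.

Call an $n\times n$ matrix *negligible* if it is the sum of a matrix of rank $O(\eta n)$ and a matrix of operator norm $O(\eta\sqrt n)$. Removing the $m$ largest singular values shows that every matrix $M$ can be written as
$$M=M'+M'',\qquad\operatorname{rank}M'\le m,\qquad\|M''\|\le\min\{\|M\|_F/\sqrt m,\ \|M\|_*/m\}.\tag{6}$$

From a short proof we will obtain a decomposition $Q=\Gamma+\Lambda$. Here $\Gamma$ is nonnegative with average at most about $\frac12-\frac1k$, and $\Lambda$ is a product of sparse matrices plus a negligible matrix. We begin by showing that a random graph has no such decomposition.

### 5.1 Two Properties of the Random Matrix

We use the following published results.

* **Talagrand's inequality** [20, Theorem 4.1.1]. Let $\xi\in\{0,1\}^d$ have independent coordinates and let $\mathcal X\subseteq\{0,1\}^d$. Then $\mathbb E\exp(\frac14\operatorname{dist}(\xi,\operatorname{conv}\mathcal X)^2)\le1/\Pr[\xi\in\mathcal X]$, where the distance is Euclidean. As a consequence, a convex $1$-Lipschitz function of $\xi$ differs from its median by more than $t$ with probability at most $4e^{-t^2/4}$.
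* **Warren's bound** [22], in the form that allows zeros [2]. If $M\ge\ell$, then $M$ real polynomials of degree at most $d$ in $\ell$ variables have at most $(8edM/\ell)^\ell$ sign patterns.

Let $\mathcal A$ be the set of $n\times n$ matrices with entries in $\{0,\frac1n,\frac2n,\dots,n\}$ and at most $n^2/k^{10}$ nonzero entries. Then
$$|\mathcal A|\le(n^4+1)^{n^2/k^{10}}=\exp(O(n^2/k^9)).$$
For each $A\in\mathcal A$, fix an orthogonal projector $\Pi_A$ onto the span of right singular vectors for its $m$ smallest singular values. These objects do not depend on $G$.

Part (b) of the next lemma adapts the counting argument for rigidity of random matrices (see [18]).

**Lemma 5.** The following hold whp, for all $k$ in the stated range.

(a) $\|\Pi_AW\Pi_A\|_*\ge\eta^2n^{3/2}/12$ for every $A\in\mathcal A$.

(b) Let $\Lambda=A^TN_1A+L+E$, where $A,N_1\in\mathcal A$, $\operatorname{rank}L\le n/k^3$, and $\|E\|\le\sqrt n/k^2$. If $\Lambda\le Q$ entrywise, then $\operatorname{avg}(\Lambda)\le1/(2k)$.

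*Proof.* (a) Fix $\Pi=\Pi_A$. The function $\|\Pi W\Pi\|_F$ is convex and $\sqrt2$-Lipschitz in the independent signs of $W$, and
$$\mathbb E\|\Pi W\Pi\|_F^2=2\sum_{i<j}(\Pi_{ii}\Pi_{jj}+\Pi_{ij}^2)\ge m^2-m.$$
By Talagrand's inequality, its median is at least $m-O(1)$, and it falls below $m/2$ with probability $\exp(-\Omega(n^2/k^8))$. Take a union bound over $A$ and $k$. The claim follows from $\|M\|_*\ge\|M\|_F^2/\|M\|$ and $\|W\|\le3\sqrt n$.

(b) Suppose that $\operatorname{avg}(\Lambda)>1/(2k)$. Let $\mathcal S$ be the set of positions at which $A^TN_1A+L$ exceeds $1/(4k)$. Since $\Lambda\le J$ and $\|E\|_F\le n/k^2$,
$$\operatorname{avg}(\Lambda)\le|\mathcal S|/n^2+1/(4k)+1/k^2.$$
Thus $|\mathcal S|\ge n^2/(5k)$. If $(i,j)\in\mathcal S$ is an edge, then $\Lambda_{ij}\le0$, so $E_{ij}<-1/(4k)$. Hence at most $16n^2/k^2$ positions of $\mathcal S$ are edges.

A fixed set of at least $n^2/(5k)$ positions contains so few edges with probability $\exp(-\Omega(n^2/k))$. For fixed $A$ and $N_1$, write $L$ as a product of matrices with inner dimension $\lfloor n/k^3\rfloor$. Then $\mathcal S$ is determined by the signs of $n^2$ quadratic polynomials in at most $2n^2/k^3$ variables. Warren's bound leaves $\exp(O(n^2/k^2))$ possibilities for $\mathcal S$. A union bound over these, and over $A$, $N_1$, and $k$, completes the proof. ∎

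### 5.2 Approximating Sparse Points Within One Cone

Let $\xi\in\{0,1\}^n$ have independent coordinates with mean $p$. For the rest of the section the graph is fixed, and expectations refer to $\xi$.

**Lemma 6.** Consider a simplicial disjunction of size $r\le\exp(\sqrt n/k^{70})$. For some member $V$, with $U=V^{-1}$, there is a function $z=z(\xi)$ such that:

(a) $z$ takes values in the convex set $\mathcal C=\{v\ge0\mid Uv\ge0,\ |\mathbf 1^Tv-1|\le k^{-2}\}$;

(b) $\mathbb E\|z-\xi/s\|_2^2=O(k^{-2}n^{-1/2})$;

(c) $Uz\le n^4\,\mathbb E[Uz]$ entrywise, for every $\xi$.

*Proof.* By Chebyshev's inequality, $|\mathbf 1^T\xi/s-1|\le k^{-2}$ with probability at least $\frac12$. Hence $\Pr[\xi/s\in\mathcal C]\ge1/(2r)$ for some member. Let $z_0$ be the point of $\mathcal C$ nearest to $\xi/s$. Talagrand's and Jensen's inequalities give
$$\mathbb E\|z_0-\xi/s\|_2^2\le4\log(2r)/s^2\le8k^{-2}n^{-1/2}.$$

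Let $\bar z_0=\mathbb Ez_0$. By Markov's inequality, $Uz_0\le n^3U\bar z_0$ except on an event of probability at most $n^{-2}$. Let $z_1$ equal $\bar z_0$ on that event and $z_0$ elsewhere, and put
$$z=(1-\tfrac1n)z_1+\tfrac1n\bar z_0.$$
Then $z\in\mathcal C$ and $Uz\le n^3U\bar z_0\le n^4\mathbb E[Uz]$. Points of $\mathcal C$ have norm at most $2$, so $\mathbb E\|z-z_0\|_2^2=O(n^{-2})$, which gives (b). ∎

### 5.3 Proof of the Lower Bound

*Proof of Theorem 4(i).* Assume the conclusions of Lemmas 1 and 5. Suppose that a disjunction of size at most $\exp(\sqrt n/k^{70})$ certifies $k$. Take $U$, $\mathcal C$, and $z$ from Lemma 6. Put $y=Uz\ge0$, $\bar y=\mathbb Ey$, and $\bar z=\mathbb Ez$. After a change of basis, (2) reads
$$Q_k=P+U^TNU,\qquad P\succeq0,\quad N\ge0.\tag{7}$$
For $v\in\mathcal C$, the numbers $v^TPv$ and $(Uv)^TN(Uv)$ are nonnegative. Their sum is $v^TQ_kv\le(1-\frac1k)(1+k^{-2})^2<1$. Applying this also to midpoints gives
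$$v^TPv\le1,\qquad(Uv)^TN(Uv')\le2\qquad\text{for all }v,v'\in\mathcal C.\tag{8}$$

**Step 1: Normalization.** We may assume that
$$\|N\|\le1,\qquad\|\bar y\|_2\le1.\tag{9}$$
To see this, note that $\bar y^TN\bar y<1$. Choose a symmetric $N^*\ge N$ and a vector $y^*\ge\bar y$, both with positive entries, such that $y^{*T}N^*y^*\le1$. Let $D$ be positive diagonal with $D_{jj}^2=(N^*y^*)_j/y^*_j$.

The matrix $D^{-1}N^*D^{-1}$ fixes the positive vector $Dy^*$, so it has norm one by the Perron–Frobenius theorem. Also $\|Dy^*\|_2\le1$. Replacing $U$ by $DU$ and $N$ by $D^{-1}ND^{-1}$ gives (9), and it preserves (7), (8), and the conclusions of Lemma 6.

**Step 2: An approximate factorization of $W$.** For a vector-valued function $f(\xi)$, define its linear part by
$$[f]=\frac{s}{p(1-p)}\,\mathbb E\big[f(\xi)(\xi-p\mathbf 1)^T\big].$$
Then $[\xi/s]=I$, and Bessel's inequality gives $\|[f]\|_F^2\le2ns\,\mathbb E\|f\|_2^2$.

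Let $Z=[z]$ and $Y=[y]=UZ$. Applying this inequality to $z-\xi/s$, to $P^{1/2}z$, and to $\mathbf 1^Tz$, we obtain
$$\|Z-I\|_F^2=O(k^{-36}n),\qquad\|Z^TPZ\|_*=O(ns),\qquad\|Z^TJZ\|_*=O(ns).$$
The first estimate implies $\|Z^TZ\|_*=O(n)$ and
$$\|Z^TWZ-W\|_*\le2\|W\|_F\|Z-I\|_F+\|W\|\,\|Z-I\|_F^2=O(k^{-18}n^{3/2}).$$
By (7), $Y^TNY=Z^T(Q_k-P)Z$, where $Q_k=(\frac12-\frac1k)J+\frac12(I-W)$. Therefore
$$\|Y^TNY+\tfrac12W\|_*=O(k^{-18}n^{3/2}).\tag{10}$$

**Step 3: The rows of $Y$ are nearly sparse.** This step uses the entropy proof of Chang's inequality [14], which also underlies the linear programming lower bounds of [8].

If $\bar y_j=0$, then $y_j$ and the $j$-th row of $Y$ vanish, and we ignore that row. Otherwise, $y_j/\bar y_j$ is a probability density with respect to the law of $\xi$. Under this density, $\xi_i=1$ with probability $p_{ji}=\mathbb E[y_j\xi_i]/\bar y_j$. We have
$$Y_{ji}=n\bar y_j\,\frac{p_{ji}-p}{1-p}\le n\bar y_jp_{ji}.\tag{11}$$

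The density is at most $n^4$, so its relative entropy is at most $4\log n\le4k$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. For Bernoulli laws with means $a$ and $b$, the relative entropy is at least $(a-b)^2/(2\max\{a,b\})$. Hence
$$\sum_{i:\,p_{ji}\le2p}(p_{ji}-p)^2\le16kp,\qquad\sum_{i:\,p_{ji}>2p}p_{ji}\le32k.\tag{12}$$

Obtain $A$ from $Y$ by keeping the entries with $p_{ji}>2p$, rounded down to multiples of $1/n$, and setting the others to zero. Its entries lie in $[0,n]$ by (9) and (11). By (12), each row has at most $16kn/s\le n/k^{10}$ nonzero entries. Thus $A\in\mathcal A$. The remainder $B=Y-A$ satisfies
$$\|B\|_F^2=O(n^2kp+1)=O(k^{-33}n^{3/2}).\tag{13}$$

**Step 4: Removing $B$.** We claim that
$$A^TNA+\tfrac12W\quad\text{is negligible}.\tag{14}$$
This is the step that would fail for cones with $2n$ facets.

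Let $\Pi=\Pi_A$, and let $\tau$ be the $m$-th smallest singular value of $A$. By Lemma 5(a), (10), and (9),
$$\frac{\eta^2n^{3/2}}{24}-O(k^{-18}n^{3/2})\le\|\Pi Y^TNY\Pi\|_*\le\|Y\Pi\|_F^2\le2m\tau^2+2\|B\|_F^2.$$
Together with (13), this gives $\tau^2=\Omega(\eta\sqrt n)$.

Raise the $m$ smallest singular values of $A$ to $\tau$, and call the result $\hat A$. Since $A$ is square, $\hat A$ is invertible, and $\|\hat A^{-1}\|\le1/\tau$. Split $B=B'+B''$ as in (6). Then $\|B''\|^2=O(k^{-29}\sqrt n)\le\eta^2\tau^2$. Consequently,
$$F=(I+\hat A^{-1}B'')^{-1}$$
exists and satisfies $\|F-I\|\le2\eta$ and $\hat A=(\hat A+B'')F$.

The matrices $\hat A-A$ and $B'$ have rank at most $m$, so $A-YF$ has rank at most $3m$. Thus $A^TNA$ differs from $F^T(Y^TNY)F$ by a matrix of rank at most $6m$. By (6) and (10), $Y^TNY+\frac12W$ is negligible. Finally, $\|F^TWF-W\|=O(\eta\sqrt n)$. These facts prove (14).

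**Step 5: Isolating a nonnegative matrix.** The entries of $N$ lie in $[0,1]$ and sum to at most $n$, by (9). Let $N_1$ consist of the entries larger than $k^{10}/n$, rounded down to multiples of $1/n$, and put $N_2=N-N_1$. Then
$$N_1\in\mathcal A,\qquad0\le N_2\le N,\qquad\|N_2\|_F^2\le k^{10}.$$

Let $S_j=\{i\mid p_{ji}\ge k^{-32}\}$, with $S_j=\emptyset$ if $\bar y_j=0$. Since $k^{-32}>2p$, (12) gives $|S_j|\le32k^{33}$. Write $A=A_1+A_2$, where $A_1$ keeps the entries $(j,i)$ with $i\in S_j$. From (9), (11), and (12),
$$\|A_1\|_F^2\le\|A\|_F^2\le32kn^2,\qquad\|A_2\|_F^2\le32k^{-31}n^2.$$

Define $\Gamma=A_1^TN_2A_1\ge0$. Then
$$A^TNA=\Gamma+A^TN_1A+A_2^TN_2A+A_1^TN_2A_2.$$
Apply (6) to each factor in the last two products. Each product is a matrix of rank at most $3m$ plus a matrix of norm
$$O\big(k^{1/2}n\cdot k^5\cdot k^{-31/2}n\cdot m^{-3/2}\big)=O(\eta\sqrt n).$$
Both products are therefore negligible, as is $\frac12(J+I)$. By (14), $Q-\Gamma$ equals $A^TN_1A$ plus a negligible matrix.

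Since $Q-\Gamma\le Q$, Lemma 5(b) gives $\operatorname{avg}(Q-\Gamma)\le1/(2k)$. Lemma 1(b) gives $\operatorname{avg}(Q)\ge\frac12-2/\sqrt n$. Hence
$$\operatorname{avg}(\Gamma)\ge\frac12-\frac1{2k}-O(k^{-2}).\tag{15}$$

**Step 6: The average of $\Gamma$ is too small.** Let $a=A_1\mathbf 1/n$, so that $\operatorname{avg}(\Gamma)\le a^TNa$. Count collisions in the sets $S_j$ by
$$H=\sum_j\binom{\xi(S_j)}2.$$
Then $\mathbb EH\le np^2(32k^{33})^2=O(k^{-2})$. Since $\xi(S_j)\le1+H$, inequality (11) gives
$$0\le a_j\le\mathbb E[y_j\,\xi(S_j)]\le\mathbb E[y_j(1+H)].$$
Let $(y',H')$ be an independent copy of $(y,H)$. By (8),
$$a^TNa\le\mathbb E\big[(1+H)(1+H')\,y^TNy'\big]\le\bar y^TN\bar y+O(k^{-2}).$$

Lemma 6(b) and $\mathbb E[\xi/s]=\mathbf 1/n$ imply $\|\bar z\|_2^2=O(k^{-2}n^{-1/2})$. Using (7) once more,
$$\bar y^TN\bar y\le\bar z^TQ_k\bar z\le\Big(\frac12-\frac1k\Big)(\mathbf 1^T\bar z)^2+2\sqrt n\,\|\bar z\|_2^2\le\frac12-\frac1k+O(k^{-2}).$$
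Thus $\operatorname{avg}(\Gamma)\le\frac12-\frac1k+O(k^{-2})$. Since $k\ge\log n$, this contradicts (15) for large $n$. ∎

## 6 Conclusions and Future Directions

For $G(n,1/2)$, the shortest disjunctive $P+N$ proof of the clique number has $\exp((1+o(1))\,n/(2\log_2n))$ cones when they stay inside the orthant, and $\exp(n^{1/2+o(1)})$ cones in general. These results are asymptotic. They are consistent with the experiments in [1] at $n=75$, where the one-region bound is already within $1.2$ of the clique number. They suggest that, for large graphs, the shape of the regions matters more than the branching rule.

Our upper bounds use overlapping cones, and we do not know whether a bisection tree can attain the constant in Theorem 2. For arbitrary simplicial cones, our bounds match in the exponent only when $k=n^{o(1)}$. We have also not treated higher-degree tests on each cone.

Finally, Theorem 4 and Remark 2 show that the number of cones falls from $\exp(n^{1/2+o(1)})$ to quasi-polynomial somewhere between $n$ and $2n$ facets. For fixed $\epsilon>0$, do proofs with at most $(2-\epsilon)n$ facets per cone still need $\exp(n^{\Omega(1)})$ cones?
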